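\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\GAL}{GAL}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\poly}{poly}

\title{Learning the Cycle Task with Transformers:\\ A Full Parity in Disguise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cycle task, a model reads a shuffled list of edges and must tell one cycle of length $2n$ from two cycles of length $n$. Abbe, Bengio, Lotfi, Sandon and Saremi (2024) asked whether polynomial-size Transformers can learn it. They proved hardness for a modified task only, since the original inputs do not share the symmetries of the model. We answer the question for noisy gradient descent on bidirectional Transformers with i.i.d.\ positional embeddings, and the answer depends on the loss. If $\ell(z)+\ell(-z)$ is constant, as for the correlation loss or the probability of a wrong answer, then every such Transformer needs $4^n/\poly(n)$ steps. This holds at any size and depth, from Gaussian or any other weights, and with an unsupervised scratchpad. For every other differentiable loss, a Transformer with designed weights succeeds in one step. Gaussian weights combined with such a loss remain open. The lower bound adapts the gradient alignment method, which was introduced for the full parity. We show that the largest possible alignment with the cycle task is $4^{-n}$, up to a polynomial factor.
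\end{abstract}

\section{Introduction}
Many reasoning problems require chaining together facts that are individually uninformative. The \emph{cycle task} of~\cite{ABLSS24} isolates this difficulty. The input lists the edges of a graph together with two query vertices. Either the graph consists of two cycles of length $n$ with one query vertex on each, or it is a single cycle of length $2n$ on which the query vertices are opposite. The goal is to decide whether the query vertices are connected. In the experiments of~\cite{ABLSS24} the training time appears to grow exponentially, and a model with ten million parameters already fails at $n=7$. This led the authors to ask:
\begin{quote}
``Can a large (poly-size) Transformer learn the cycle task when $n$ gets large? If not, why so?''
\end{quote}

Their globality conjecture predicts a negative answer for \emph{T-regular} Transformers, meaning those with bidirectional attention and i.i.d.\ Gaussian weights and positional embeddings. They proved hardness for a different task, with one or three cycles, in which the name of each vertex gives its distance from the query and the edges are sorted by that distance. For the original task they pointed out an obstacle. The usual lower bounds use the symmetries of the model to generate many nearly orthogonal targets on one input distribution, and the inputs of the cycle task are not invariant under those symmetries.

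Symmetry arguments also fail for the full parity, whose orbit is trivial. Abbe, Cornacchia, H\k{a}z\l{}a and Kougang-Yombi~\cite{ACHK24} obtained a lower bound for that single function. They observed that under the correlation loss, training on random labels does nothing except add noise to the weights. It then suffices to bound one explicit quantity, the \emph{gradient alignment}, at noisy copies of the initialization.

In this paper we carry this idea over to the cycle task. Training on random labels does not see the inputs at all, so their lack of invariance does no harm. Furthermore, once a random ``skeleton'' is fixed, the label is the full parity of $n$ hidden bits. From this we derive an exponentially small alignment, with the optimal exponent, for every bidirectional Transformer. The resulting lower bound holds for all \emph{symmetric} losses. We then show that it fails for every other loss, so the obstacle noticed in~\cite{ABLSS24} is real. Finally, for an encoding with separate source and target tokens, we show that Gaussian positional embeddings give hardness for every architecture, including those with causal masks.

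\section{Related Work}
\paragraph{Hardness for Gradient Descent.}
Lower bounds for classes of targets appear in~\cite{SSS17,AS20}, and the comparison with training on random labels is due to~\cite{AS20}. These bounds extend to a single target with a large orbit when the input distribution is invariant~\cite{AB22}. Like~\cite{AB22}, we use representation theory, but we have no invariant input distribution. Fixed parities on two-layer networks are treated in~\cite{ACHK24,SS25}. Symmetric losses come from the study of label noise~\cite{GMS15}, and their gradients are correlational queries in the sense of~\cite{BF02}.

\paragraph{Transformers and Long Compositions.}
The closest results are Theorems~1 and~2 of~\cite{ABLSS24}, which concern the three-cycle variant without and with a scratchpad, and allow any differentiable loss. Other bounds rely on a hidden parameter of the target, such as a subset~\cite{KS25} or a sequence of permutations~\cite{WNB25}. Outcome-based training of a one-layer model on graph traversal is analyzed in~\cite{RAMC26}. We are not aware of an earlier training lower bound for the cycle task itself.

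\paragraph{Expressivity and Sensitivity.}
Conditional depth lower bounds for connectivity are given in~\cite{SHT24}. The works~\cite{HR24,KBS26} relate the difficulty of sensitive functions to the geometry of parameter space. Our lower bounds apply even to models that are large enough to represent the target.

\section{Setting and Informal Contributions}
Throughout, $n\ge3$ and $m=2n$.

\begin{definition}[Cycle Task~\cite{ABLSS24}]
Let $Y$ be uniform in $\{\pm1\}$. If $Y=-1$, let $\pi$ be a uniform permutation of $[m]$ with two cycles of length $n$, and let $(a,b)$ be a uniform pair of vertices in different cycles. If $Y=1$, let $\pi$ be a uniform $m$-cycle, let $a$ be uniform, and let $b=\pi^n(a)$. For an independent uniform ordering $u_1,\dots,u_m$ of $[m]$, the input is the word
\[
X\;=\;u_1\,\texttt{>}\,\pi(u_1)\,\texttt{;}\;\cdots\;u_m\,\texttt{>}\,\pi(u_m)\,\texttt{;}\;a\,\texttt{?}\,b
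\]
of length $L=8n+3$, with one token for each vertex and each punctuation mark.
\end{definition}

The positions of the $u_i$ are the \emph{source positions}, and those of the $\pi(u_i)$ are the \emph{target positions}. Let $\cG\cong S_{2m}$ be the group of all permutations of these $2m$ \emph{edge positions}. It acts on words by $(gx)_i=x_{g^{-1}(i)}$.

A model is a real-valued function $\NN(x;\theta)$. Its parameters $\theta=(p_1,\dots,p_L,\vartheta)\in\bR^P$ consist of the positional embeddings $p_i$ and the other weights $\vartheta$. The group $\cG$ acts on $\theta$ by permuting the $p_i$. We write $\out(\NN(x;\theta))\in[-1,1]$ for the mean of the predicted label $\hat Y\in\{\pm1\}$. Unless stated otherwise, $\out=\sgn$.

\begin{definition}[Bidirectional Model]
A model is \emph{bidirectional} if $\NN(gx;g\theta)=\NN(x;\theta)$ for all $g\in\cG$. A random $\theta$ is \emph{exchangeable} if $g\theta$ has the same law as $\theta$ for all $g\in\cG$.
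\end{definition}

Every Transformer that attends to its input without a mask, and sees positions only through the $p_i$, is bidirectional. Its gradient satisfies $\nabla\NN(gx;g\theta)=g\nabla\NN(x;\theta)$, where we fix one convention for the derivative at kinks of the activation. The initialization is exchangeable if the $p_i$ are i.i.d.\ and independent of $\vartheta$. In particular, T-regular Transformers satisfy both conditions.

\begin{definition}[Symmetric Loss]
We train with a loss $\ell(y\NN(x;\theta))$, where $\ell:\bR\to\bR$ is differentiable. It is \emph{symmetric} if $\ell(z)+\ell(-z)$ is constant.
\end{definition}

Examples are the correlation loss $-z$ and the loss $1/(1+e^z)$, which is the probability that a softmax head samples the wrong label. The cross-entropy is not symmetric. In the informal statements below, gradients are computed on the population and have inverse-polynomial precision.

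\begin{theorem}[Informal, Positive]
For every loss that is not symmetric, some polynomial-size bidirectional Transformer with i.i.d.\ Gaussian positional embeddings and designed weights solves the cycle task after one step of noisy gradient descent.
\end{theorem}

\begin{theorem}[Informal, Negative Bidirectional]
For every symmetric loss, every bidirectional Transformer with i.i.d.\ positional embeddings needs $4^n/\poly(n)$ steps to beat random guessing by $1/\poly(n)$.
\end{theorem}

In the \emph{split encoding}, a vertex $u$ is written with a separate token $u'$ when it occupies a target position.

\begin{theorem}[Informal, Negative Any Mask]
In the split encoding and for a symmetric loss, every model that starts by adding standard Gaussian token and positional embeddings needs $2^n/\poly(n)$ steps to beat random guessing by $1/\poly(n)$.
\end{theorem}

\section{Positive Results}\label{sec:positive}
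All our results refer to the following algorithm.

\begin{definition}[Noisy-(S)GD]
Let $U(x,y;\theta)$ be the gradient $\nabla_\theta\,\ell(y\NN(x;\theta))$, projected onto the Euclidean ball of radius $R$. At step $t$ we draw $B$ fresh samples and an independent $Z^t\sim\mathcal N(0,\tau^2I_P)$, and we set
\[
G^t=\frac1B\sum_{s=1}^BU(X^s,Y^s;\theta^t)+Z^t,\qquad \theta^{t+1}=\theta^t-\gamma G^t .
\]
For \emph{noisy-GD}, also written $B=\infty$, the average is replaced by the expectation. More generally, an \emph{optimizer} is any rule $\theta^{t+1}=\mathcal O_t(\theta^0,G^0,\dots,G^t)$. It is \emph{equivariant} if it commutes with $\cG$.
\end{definition}

Gradient descent, momentum, weight decay and Adam are equivariant. They remain so when each weight matrix has its own schedule or is frozen.

\subsection{Losses That Are Not Symmetric}
\begin{theorem}\label{thm:positive}
Fix a loss that is not symmetric. There is a bidirectional softmax Transformer of width $\poly(n)$ and depth $O(\log n)$ with the following property. Its positional embeddings are i.i.d.\ standard Gaussian on one block of coordinates, and its other initial weights are deterministic. After one step of noisy-GD on its first attention matrix, with $\tau=1$ and $R,\gamma^{-1}=\poly(n)$, it classifies every input of the cycle task correctly, except with probability $e^{-\Omega(n)}$.
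\end{theorem}

This Transformer has a connectivity circuit built in, and it only lacks the knowledge of which positions form an edge. It obtains that knowledge from the part of the gradient that ignores the label, because the two ends of an edge never carry the same token. Thus the theorem marks the limit of any lower bound for this class of models. It does not describe what standard training does.

\subsection{Faint Positional Embeddings}
We call a model \emph{$\sigma$-additive} if it has the form $F(h_1,\dots,h_L;\vartheta')$ with $h_i=e_{x_i}+p_i$ and is initialized as follows. The token embeddings $e$ have i.i.d.\ entries $\mathcal N(0,s^2)$ for some $s>0$, the $p_i$ have i.i.d.\ entries $\mathcal N(0,\sigma^2s^2)$, and $e,p,\vartheta'$ are independent. The function $F$ is arbitrary.

\begin{proposition}\label{prop:faint}
In the split encoding, some polynomial-time $\sigma$-additive model has expected error $O(\sigma\sqrt n)+e^{-\Omega(n)}$ after one step of noisy-GD on its output weight, with the correlation loss and $\tau=1/n$.
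\end{proposition}

Both statements are proved in Appendix~\ref{app:positive}.

\section{Negative Results}
\subsection{Negative Result for General Targets}\label{sec:general}
We call the update \emph{odd} if, for some real function $\beta$,
\begin{equation}\label{eq:odd}
U(x,y;\theta)=y\,\Phi(x;\theta),\qquad \Phi=\beta(\NN,\|\nabla\NN\|)\,\nabla\NN,\qquad \|\Phi\|\le R .
\end{equation}
A symmetric loss has an even derivative, so its update is odd. For an odd update the mean gradient on random labels is zero, and the gradient alignment of~\cite{ACHK24} becomes
\[
\GAL(\theta)=\E_\theta\big\|\E_{X,Y}[Y\Phi(X;\theta)]\big\|^2 .
\]
The \emph{junk flow} $\psi^t$ is the trajectory that the optimizer follows from $\theta^0$ when it receives $G^t=Z^t$. The next statement is a form of the general negative result of~\cite{ACHK24}, written for arbitrary optimizers and batch sizes. We include its proof in Appendix~\ref{app:general}.

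\begin{lemma}\label{lem:junk}
Let the update be odd. Suppose that $\GAL(\psi^t)\le\alpha R^2$ for all $t<T$, and that $\E_{\psi^T}\big(\E_{X,Y}[Y\out(\NN(X;\psi^T))]\big)^2\le\alpha$. Then after $T$ steps
\begin{equation}\label{eq:acc}
\pr[\hat Y=Y]\le\frac12+\frac{\sqrt\alpha}{2}\Big(1+\frac{R\sqrt T}{\tau}\Big)+\frac{R\sqrt T}{2\tau\sqrt B}.
\end{equation}
\end{lemma}

\subsection{Negative Results for the Cycle Task}
\subsubsection{Small Alignment for Bidirectional Models}
We can now state the main result.

\begin{theorem}\label{thm:main}
Train a bidirectional model on the cycle task from an exchangeable initialization, with an odd update and an equivariant optimizer. Then~\eqref{eq:acc} holds with $\alpha=(2n)^6\,4^{-n}$.
\end{theorem}

The size of the model and the learning rate do not enter the bound. The theorem is a consequence of Lemma~\ref{lem:junk} and the following estimate.

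\begin{proposition}\label{prop:main}
Let $g$ be uniform in $\cG$. Every vector-valued function $\varphi$ on words with $\|\varphi\|\le1$ satisfies
\[
\E_g\big\|\E_{X,Y}[Y\varphi(gX)]\big\|^2\le(2n)^6\,4^{-n}.
\]
Conversely, for some $\{\pm1\}$-valued $\varphi$ the left side is at least $\frac12\,4^{-n}$.
\end{proposition}

\paragraph{Proof Outline of Proposition~\ref{prop:main}.}
We decompose $\varphi$ under the group $S_m$ that permutes the target positions, and we distinguish three kinds of irreducible components. 1) Those close to the trivial representation cancel exactly, since the label is a parity of $n$ bits. This corresponds to the cancellation of low-degree polynomials in~\cite{ACHK24}. 2) Those of large dimension contribute little, by Plancherel's formula. 3) Those close to the sign representation are the dangerous ones, since $Y=-\sgn(\pi)$. Here we use that every vertex occurs twice, and that exchanging its two occurrences leaves the word unchanged. A function with these symmetries has only exponentially small antisymmetric part. The details are in Appendix~\ref{app:main}.

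\medskip
Theorems~\ref{thm:positive} and~\ref{thm:main} together give a characterization.

\begin{corollary}
Fix a differentiable loss. Some polynomial-size bidirectional Transformer with i.i.d.\ positional embeddings reaches accuracy $\frac12+n^{-O(1)}$ on the cycle task, by noisy-GD on some of its weight matrices with $T,R,\tau^{-1}\le\poly(n)$, if and only if the loss is not symmetric.
\end{corollary}

In the \emph{agnostic scratchpad} setting of~\cite{ABLSS24}, the model samples intermediate tokens without supervision before it answers. If the loss is charged to the sampled answer, no condition on $\ell$ is needed.

\begin{corollary}\label{cor:scratch}
Let a Transformer with i.i.d.\ positional embeddings attend bidirectionally to its input, sample a scratchpad of any length, and then sample an answer $\hat Y\in\{\pm1\}$. Train it with an equivariant optimizer on the expected loss $\E[\ell(y\hat Y)\mid x]$, for any $\ell$. Then~\eqref{eq:acc} holds with $\alpha=(2n)^6\,4^{-n}$.
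\end{corollary}

\begin{proof}
The law of the generated tokens is the same for $(gx,g\theta)$ and for $(x,\theta)$. Hence $\NN(x;\theta):=\E[\hat Y\mid x]$ is a bidirectional model, with $\out$ equal to the identity. The expected loss is an affine function of $y\NN(x;\theta)$, so the update is odd.
\end{proof}

\begin{remark}
Suppose that each per-sample gradient is rescaled to norm exactly $R$. Then every loss with $\ell'<0$ gives the odd update $-yR\,\nabla\NN/\|\nabla\NN\|$. In that form, Theorem~\ref{thm:main} covers the cross-entropy too.
\end{remark}

\begin{remark}
For a finite batch,~\eqref{eq:acc} is informative when $B\gg TR^2/\tau^2$. As in~\cite{ABLSS24,ACHK24}, small batches are not covered.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds for undirected graphs, where the two ends of each edge are listed in random order. Condition on these orders, apply Jensen's inequality, and absorb them into $g$.
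\end{remark}

\subsubsection{Small Alignment for Gaussian Embeddings}
For the split encoding we can drop every assumption on how the model treats positions. The vector $p_i$ now acts as a Gaussian perturbation of $e_{x_i}$, much like the perturbation of the Rademacher weights in~\cite{ACHK24}.

\begin{theorem}\label{thm:gaussian}
Train all the weights of a $\sigma$-additive model on the cycle task in the split encoding, by noisy-(S)GD with an odd update. Then~\eqref{eq:acc} holds with $\alpha=(1+\min(\sigma^2,1))^{-(n-1)}$.
\end{theorem}

For equal variances this is $\alpha=2^{1-n}$. More generally, for $\sigma=\omega(\sqrt{\log n/n})$, no such model weakly learns by noisy-GD with $T,R,\tau^{-1}\le\poly(n)$. By Proposition~\ref{prop:faint}, this range of $\sigma$ is optimal up to the factor $\sqrt{\log n}$. The proof is in Appendix~\ref{app:gaussian}.

\section{Conclusion}
We proved that the cycle task is exponentially hard for noisy gradient descent on bidirectional Transformers under symmetric losses. For these losses, this confirms the prediction of~\cite{ABLSS24} for T-regular Transformers, with or without a scratchpad. The proof also suggests a reason for the difficulty. The label is the sign of a permutation, and computing a sign requires telling sources from targets. A random initialization cannot do this, and gradients that only correlate with the label carry exponentially little information about it.

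We did not settle the case of Gaussian weights trained with the unnormalized cross-entropy. By Theorem~\ref{thm:positive}, a lower bound there must use the randomness of the internal weights, and not only that of the positional embeddings. Small batches, and causal masks in the original encoding, also remain open.

\appendix

\section{Proofs for Section~\ref{sec:positive}}\label{app:positive}
\subsection{Proof of Theorem~\ref{thm:positive}}
Since $\ell$ is not symmetric, there is $z_0$ with $c:=(\ell'(z_0)-\ell'(-z_0))/2\ne0$. Note that $\E[Y\ell'(Yz_0)]=c$. Implicit constants depend only on $\ell$, and $n$ is large.

\paragraph{The model.}
The input is embedded as $h_i=e_{x_i}+p_i$. Each layer applies
\[
h_i\leftarrow h_i+\sum_j\operatorname{softmax}_j(h_i^\top Ah_j)\,Vh_j,
\qquad\text{then}\qquad h_i\leftarrow h_i+W_2\ReLU(W_1h_i+b_1),
\]
with its own weights, and always writes into fresh coordinates. The output is an affine function of $h_L$. The $p_i$ are standard Gaussian on a block of $D=n^9$ coordinates. A second block holds the bits $t_i(u)=\mathbf 1[x_i=u]$ for $u\in[m]$. Punctuation has token embedding zero.

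The first attention matrix $A$ starts at $0$, and its value matrix copies $t_j$. Position $i$ therefore receives, for each vertex $u$, the total attention $o_i(u)$ that it pays to positions holding $u$. Let $\zeta(y)=5\ReLU(y-1.6)-5\ReLU(y-1.8)$, which equals $0$ for $y\le1.6$ and $1$ for $y\ge1.8$. The first feedforward map computes
\[
\nu_i=\sum_u\ReLU\big(o_i(u)+2t_i(u)-2\big),\qquad
J_i(u,v)=\zeta\Big((6n+1)\big(o_i(v)-o_i(u)+2t_i(u)-2\big)\Big).
\]
Thus $\nu_i=o_i(x_i)$ if $x_i$ is a vertex and $\nu_i=0$ otherwise. Also $J_i(u,v)=0$ unless $x_i=u$.

The second layer has uniform attention and computes $\nu=\sum_i\nu_i$ and $J=\sum_iJ_i$. The remaining layers have $V=0$. When $J$ is a $0/1$ adjacency matrix, they compute the indicator $C$ that its graph is connected, by $\lceil\log_2m\rceil$ Boolean squarings of $I+J$. Each AND or OR gate takes at most two ReLU units. The output is
\[
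\NN=z_0+\sgn(c)(\nu-\nu_0)+(|z_0|+3)\Big(2C-\frac1{4n}\sum_{u,v}J(u,v)\Big),
\qquad \nu_0=\frac{8n+10}{L}\le2 .
\]

\paragraph{The gradient.}
The query vertices occur three times in the input, and all other vertices occur twice. So at $A=0$ we have $o_i(u)\in\{2/L,3/L\}$ and $\nu=\nu_0$. Every argument of $\zeta$ is below $1$, so $J$ and $C$ vanish in a neighborhood of $A=0$. Hence $\NN=z_0$ on every input.

Let $\chi_{ij}$ be the indicator that $x_i$ and $x_j$ are the same vertex. The gradient of the loss with respect to $A$ is $\sum_{i,j}b_{ij}h_ih_j^\top$, where
\[
b_{ij}=Y\ell'(Yz_0)\,\frac{\sgn(c)}{L}\Big(\chi_{ij}-\frac1L\sum_{j'}\chi_{ij'}\Big)=O(1/L).
\]
The mean $M_{ij}=\E[\chi_{ij}\mid Y]$ takes the following values:
\begin{itemize}
\item $1$, if $i=j$ holds a vertex;
\item $1/(m-1)$, for a source position and a target position of different edges;
\item $1/m$, for an edge position and a query position;
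\item $0$, in all other cases.
\end{itemize}
These do not depend on $Y$. Therefore $\E b_{ij}=|c|M_{ij}/L$, up to a term that depends only on $i$.

\paragraph{The step.}
Except with probability $e^{-\Omega(n)}$, the following two events hold. First, by Bernstein's inequality, $|h_i(x)\cdot h_j(x')/D-\mathbf 1[i=j]|\le n^{-4}$ for all $i,j$ and all inputs $x,x'$. Second, the noise matrix has operator norm at most $4\sqrt D$ on the two embedding blocks. On the first event the per-sample gradient has norm $O(LD)$, so a polynomial $R$ makes the clipping inactive.

Take $\gamma=2n^2L/(|c|D^2)$. After the step, on every input and for some numbers $r_i$,
\[
h_i^\top Ah_j=-\gamma D^2\big(\E b_{ij}+O(n^{-4})\big)+O(\gamma D^{3/2})=r_i-2n^2M_{ij}+O(1/n).
\]
Let $N_i=\{j:M_{ij}=0\}$. Position $i$ now gives weight $(1+O(1/n))/|N_i|$ to each $j\in N_i$, and weight $O(e^{-n})$ to each other $j$. In particular $0\le\nu\le1$.

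Let $i$ be an edge position holding $u$, and let $v$ be the other end of its edge. Then $N_i$ consists of the $m-1$ other positions of the same kind (source or target), the other position of the same edge, and the $4n+1$ punctuation marks. These $6n+1$ positions hold $v$ twice, never hold $u$, and hold every other vertex once. So $J_i(u,v)=1$, and all other entries of $J_i$ are zero.

If $i$ is a query position, then $N_i$ has $4n+2$ elements, and only one of them holds a vertex. Since $(6n+1)/(4n+2)<1.5$, we get $J_i=0$.

Hence $J$ is exactly the undirected adjacency matrix of the input graph, and it has $4n$ ones. The last term of $\NN$ equals $(|z_0|+3)Y$, while the other terms add up to at most $|z_0|+2$ in absolute value.\qed

\subsection{Proof of Proposition~\ref{prop:faint}}
Use embeddings of dimension $m$. Let $H$ and $H'$ be the square matrices whose rows are the $h_i$ at the source and at the target positions. The model is $\NN=w\varphi$, where $\varphi=\sgn(\det H\det H')$ and $w$ starts at $0$.

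Let $E$ and $E'$ be the tables of source and target token embeddings, and let $\varepsilon=-\sgn(\det E\det E')$. An $m$-cycle is odd and a product of two $n$-cycles is even. So if all $p_i$ were zero, we would have $\varphi=\varepsilon Y$.

For independent standard Gaussian $m\times m$ matrices $M_1,M_2$, the expected number of real roots of $\det(M_1-\lambda M_2)$ is $\Gamma(\frac12)\Gamma(\frac{m+1}2)/\Gamma(\frac m2)=O(\sqrt m)$~\cite{EKS94}. The process $\phi\mapsto\det(M_1\cos\phi+M_2\sin\phi)$ is stationary, so it has a zero in $[0,\arctan\sigma]$ with probability $O(\sigma\sqrt m)$. Thus, for each fixed input, adding the $p_i$ changes $\varphi$ with probability $O(\sigma\sqrt n)$. Consequently $\delta:=\pr_{X,Y}[\varphi\ne\varepsilon Y]$ satisfies $\E\delta=O(\sigma\sqrt n)$.

One step with $\gamma=R=1$ gives $w=\varepsilon(1-2\delta)-Z$. When $\delta\le1/4$, this has sign $\varepsilon$ except with probability $e^{-\Omega(n)}$. By Markov's inequality, the expected error is at most $5\E\delta+e^{-\Omega(n)}$.\qed

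\section{Proof for Section~\ref{sec:general}}\label{app:general}
To prove Lemma~\ref{lem:junk}, let $\mathcal P$ and $\mathcal Q$ be the laws of $(\theta^0,G^0,\dots,G^{T-1})$ under true training and under the junk flow. Fix a history that leads to weights $\theta$. The next gradient has law $\mathcal N(0,\tau^2I)$ under $\mathcal Q$. Under $\mathcal P$ its law is a mixture of the $\mathcal N(\bar U,\tau^2I)$, where $\bar U$ is the batch average. By convexity, the relative entropy of the first law with respect to the second is at most
\[
\frac{\E\|\bar U\|^2}{2\tau^2}\le\frac{\|\E[Y\Phi(X;\theta)]\|^2+R^2/B}{2\tau^2}.
\]
The chain rule gives $\mathrm{KL}(\mathcal Q\|\mathcal P)\le TR^2(\alpha+1/B)/(2\tau^2)$. By Pinsker's inequality,
\[
\mathrm{TV}(\mathcal P,\mathcal Q)\le\frac{R\sqrt T}{2\tau}\big(\sqrt\alpha+B^{-1/2}\big).
\]
Under $\mathcal Q$ the accuracy is $\frac12+\frac12\E[Y\out(\NN(X;\psi^T))]\le\frac12+\frac12\sqrt\alpha$. Adding the two bounds gives~\eqref{eq:acc}.\qed

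\section{Small Alignment for Bidirectional Models: Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:main}}\label{app:main}

\subsection{Proposition~\ref{prop:main} implies Theorem~\ref{thm:main}}
The initialization and the noise have $\cG$-invariant laws, and the optimizer is equivariant. So each $\psi^t$ is exchangeable. By~\eqref{eq:odd} we have $\Phi(x;g^{-1}\theta)=g^{-1}\Phi(gx;\theta)$, and $g^{-1}$ preserves norms. Therefore
\[
\GAL(\psi^t)=\E_{\psi^t}\E_g\big\|\E_{X,Y}[Y\Phi(gX;\psi^t)]\big\|^2\le(2n)^6\,4^{-n}R^2 .
\]
The same argument applies to $\out(\NN)$ in place of $\Phi/R$. Now use Lemma~\ref{lem:junk}.\qed

\subsection{The Cycle Task as a Full Parity}
We use a classical reduction from parity to connectivity (see, e.g.,~\cite{DHHM06}). A \emph{skeleton} consists of a uniform bijection $w:\mathbb Z_n\times\{\pm1\}\to[m]$ and an independent uniform ordering $u_1,\dots,u_m$.

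\begin{lemma}\label{lem:ladder}
Let $z\in\{\pm1\}^n$ be uniform and independent of the skeleton. Put
\[
\pi\big(w(k-1,c)\big)=w(k,z_kc)\quad(k\in[n],\ c=\pm1),\qquad a=w(0,1),\quad b=w(0,-1),\quad Y=-\prod_kz_k .
\]
Then $(X,Y)$ has the law of the cycle task.
\end{lemma}

\begin{proof}
If $\prod_kz_k=1$, then $a$ and $b$ lie on two distinct $n$-cycles. Otherwise $\pi$ is an $m$-cycle with $\pi^n(a)=b$. Given $Y$, the law of $(\pi,a,b)$ is invariant under renaming the vertices. Renaming acts transitively on the triples of each class, so this law is uniform.
\end{proof}

\subsection{Proof of the Upper Bound in Proposition~\ref{prop:main}}
By Jensen's inequality we may condition on the ordering and on $(a,b)$. Rename the vertices so that $u_i=i$. Identify $S_m$ with the subgroup of $\cG$ that permutes the target positions. Let $x^\circ$ be the word with the edges $i\,\texttt{>}\,i$ and the query $(a,b)$. Then $X=\pi^{-1}x^\circ$.

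Consider vector-valued functions on $\cG$, with the norm $\|v\|^2=\E_g\|v(g)\|^2$ and the unitary action $(hv)(g)=v(gh)$. Define
\[
v(g)=\varphi(gx^\circ),\qquad f=\E[Y\pi^{-1}\mid a,b]\in\bR[S_m].
\]
Then $\|v\|\le1$, and the quantity to be bounded is $\|fv\|^2$. Let $\iota_i\in\cG$ exchange the two positions of the $i$-th edge. Since $\iota_ix^\circ=x^\circ$, we have
\begin{equation}\label{eq:flip}
\iota_iv=v\qquad\text{for all }i\in[m].
\end{equation}

We use standard facts on representations of the symmetric group~\cite{Sag01}. For a partition $\mu$ of $m$, let $\mu_1$ be the length of its first row and $r(\mu)$ its number of rows. Let $d_\mu$ be the dimension of its irreducible representation, which is the number of standard tableaux of shape $\mu$. Write $\hat f(\mu)$ for the matrix of $f$ in that representation, and $v_\mu$ for the $\mu$-isotypic component of $v$. By orthogonality,
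\begin{equation}\label{eq:decomp}
\|fv\|^2\le\sum_\mu\|\hat f(\mu)\|_{\rm op}^2\,\|v_\mu\|^2 .
\end{equation}

\begin{claim}\label{cl:cancel}
If $\mu_1>n$, then $\hat f(\mu)=0$.
\end{claim}

\begin{proof}
Fix a skeleton, and let $\xi_k$ be the transposition of $w(k,1)$ and $w(k,-1)$. These $n$ transpositions are disjoint, and changing the sign of $z_k$ replaces $\pi$ by $\xi_k\pi$. By Lemma~\ref{lem:ladder}, $f$ is therefore an average of elements of the form $-\pi_0^{-1}\prod_{k}\frac{1-\xi_k}2$. The product is the projection onto the sign character of the Young subgroup $S_2^n$. By Young's rule, it is nonzero in $\mu$ only if the conjugate partition $\mu'$ dominates $(2,\dots,2)$. In that case $\mu'$ has at most $n$ rows, so $\mu_1\le n$.
\end{proof}

\begin{claim}\label{cl:op}
For every $\mu$, we have $\|\hat f(\mu)\|_{\rm op}^2\le m^4/(2d_\mu^2)$.
\end{claim}

\begin{proof}
Given $(a,b)$, the two classes are equally likely, and each is uniform on $(m-2)!$ permutations. Plancherel's formula gives
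\[
d_\mu\|\hat f(\mu)\|_{\rm HS}^2\le m!\sum_{h\in S_m}f(h)^2=\frac{m!}{2(m-2)!}\le\frac{m^2}2 .
\]
The element $f$ commutes with the subgroup $S_{m-2}$ that fixes $a$ and $b$. So the top eigenspace of $\hat f(\mu)^*\hat f(\mu)$ contains an irreducible representation of $S_{m-2}$, say of dimension $d'$. By Frobenius reciprocity, $\mu$ occurs in the representation induced from it, and hence $d_\mu\le m^2d'$. It follows that $\|\hat f(\mu)\|_{\rm HS}^2\ge d_\mu m^{-2}\|\hat f(\mu)\|_{\rm op}^2$.
\end{proof}

\begin{claim}\label{cl:dim}
If $\mu_1\le n$, then $d_\mu\ge2^{\,m-\max(r(\mu),\,n+1)}$.
\end{claim}

\begin{proof}
Group the cells $(i,j)$ of the diagram according to the value of $i+j-1$. Suppose there are $N$ groups, of sizes $n_1,\dots,n_N$. If we fill the groups one after another, each in an arbitrary order, we obtain a standard tableau. Hence $d_\mu\ge\prod_ln_l!\ge2^{m-N}$. A cell with $i,j\ge2$ satisfies $i+j-1\le ij/2+1\le n+1$. So $N\le\max(\mu_1,r(\mu),n+1)$.
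\end{proof}

It remains to control the components with many rows. This is where~\eqref{eq:flip} is used.

\begin{lemma}\label{lem:anti}
Let $I\subseteq[m]$ have size $r$. Consider the orthogonal projections
\[
A_I=\frac1{r!}\sum_{h\in S_I}\sgn(h)\,h,\qquad \Pi_I=\prod_{i\in I}\frac{1+\iota_i}2,
\]
where $S_I$ permutes the target positions of the edges in $I$. In every unitary representation of $\cG$, we have $\|A_I\Pi_I\|_{\rm op}^2\le(r+1)2^{-r}$.
\end{lemma}

\begin{proof}
It suffices to treat an irreducible representation of the group $S_{2r}$ of the positions involved, in which $\Pi_I\ne0$. By Frobenius reciprocity, it occurs in the permutation representation on words of length $2r$ that contain each of $r$ letters twice. So we may work in $(\bR^r)^{\otimes r}\otimes(\bR^r)^{\otimes r}$, where the first factor corresponds to the sources and the second to the targets. There $A_I=\mathrm{Id}\otimes\Omega\Omega^\top$, where $\Omega$ is a unit vector spanning the antisymmetric tensors in $(\bR^r)^{\otimes r}$.

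Fix $J\subseteq I$ of size $k$, and put $\iota_J=\prod_{i\in J}\iota_i$. For $K\subseteq[r]$, let $\Omega_K$ be the normalized wedge product of the basis vectors indexed by $K$. Laplace expansion along the factors in $J$ gives
\[
\Omega=\binom rk^{-1/2}\sum_{|K|=k}\pm\,\Omega_K\otimes\Omega_{[r]\setminus K},
\]
and both families in this sum are orthonormal. Take a source tensor $y\otimes y'$, where $y$ occupies the factors in $J$. Exchanging $y$ with $\Omega_K$ and then projecting the targets onto $\Omega$, we find
\[
A_I\,\iota_J\,(y\otimes y'\otimes\Omega)=\binom rk^{-1}\Big(\sum_{|K|=k}\langle\Omega_K,y\rangle\,\Omega_K\Big)\otimes y'\otimes\Omega .
\]
The map in parentheses is an orthogonal projection, so $\|A_I\iota_JA_I\|_{\rm op}\le\binom rk^{-1}$. Finally,
\[
\|A_I\Pi_I\|_{\rm op}^2=\|A_I\Pi_IA_I\|_{\rm op}\le2^{-r}\sum_{J\subseteq I}\binom r{|J|}^{-1}=(r+1)2^{-r}.\qedhere
\]
\end{proof}

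Let $\bar A_r$ be the average of $A_I$ over all $I$ of size $r$. It is central in $\bR[S_m]$, so it acts on $\mu$ as the nonnegative scalar $\operatorname{rank}(A_I|_\mu)/d_\mu$. If $r(\mu)=r$, this rank is at least one, because a polytabloid is antisymmetric in its first column. By~\eqref{eq:flip} and Lemma~\ref{lem:anti},
\begin{equation}\label{eq:rows}
\sum_{\mu:\,r(\mu)=r}\frac{\|v_\mu\|^2}{d_\mu}\le\langle v,\bar A_rv\rangle=\E_I\|A_I\Pi_Iv\|^2\le(r+1)2^{-r}.
\end{equation}

We now sum~\eqref{eq:decomp}. By Claim~\ref{cl:cancel}, only partitions with $\mu_1\le n$ contribute. Those with $r(\mu)\le n$ have $d_\mu\ge2^{n-1}$ by Claim~\ref{cl:dim}. By Claim~\ref{cl:op}, they contribute at most $2m^44^{-n}$ in total. For each $r>n$, Claims~\ref{cl:op} and~\ref{cl:dim} together with~\eqref{eq:rows} bound the contribution of the partitions with $r$ rows by
\[
\frac{m^4}2\cdot2^{r-m}\cdot(r+1)2^{-r}\le\frac{m^4(m+1)}2\,4^{-n}.
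\]
There are $n$ such values of $r$. Altogether, $\|fv\|^2\le\big(2m^4+m^5(m+1)/4\big)4^{-n}\le m^64^{-n}$.\qed

\subsection{Proof of the Lower Bound in Proposition~\ref{prop:main}}
Let $x$ be a word whose edge positions hold each vertex twice. Call a set $S$ of edge positions a \emph{transversal} of $x$ if it holds each vertex once. There are $2^m=4^n$ transversals. Reading $x$ from left to right on $S$, and on the remaining edge positions, gives two permutations. Let $\epsilon_S(x)$ be the product of their signs. With i.i.d.\ standard Gaussians $c_S$, define
\[
\varphi_c(x)=\sgn\Big(2^{-n}\sum_{S\text{ transversal of }x}c_S\,\epsilon_S(x)\Big).
\]
The argument of $\sgn$ is a standard Gaussian. So every transversal $S$ of $x$ satisfies $\E_c[c_S\varphi_c(x)]=2^{-n}\epsilon_S(x)\,\E|c_S|$, and $(\E|c_S|)^2>1/2$.

Fix $g$, and let $S$ be the image of the source positions under $g$. Then $S$ is always a transversal of $gX$, and $\epsilon_S(gX)=\pm\sgn(\pi)=\mp Y$, with a sign that depends only on $g$. By the Cauchy--Schwarz inequality,
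\[
\E_c\big(\E_{X,Y}[Y\varphi_c(gX)]\big)^2\ge\big(\E_{X,Y}\E_c[Yc_S\varphi_c(gX)]\big)^2\ge\tfrac12\,4^{-n}.
\]
Average over $g$, and choose a value of $c$ that attains at least the mean.\qed

\section{Small Alignment for Gaussian Embeddings: Proof of Theorem~\ref{thm:gaussian}}\label{app:gaussian}
Let $\kappa=1/(1+\min(\sigma^2,1))$. At time $t$, the junk flow has added independent Gaussian noise of variance $t\gamma^2\tau^2$ to every weight. So $\psi^t$ is $\sigma_t$-additive for some $\sigma_t\ge\min(\sigma,1)$. It is therefore enough to verify the two hypotheses of Lemma~\ref{lem:junk}, with $\alpha=\kappa^{n-1}$, at an arbitrary $\sigma$-additive initialization. We begin with the effect of a single bit.

\begin{lemma}\label{lem:swap}
Let $e_{\pm}\sim\mathcal N(0,s^2I)$ and $p_\pm\sim\mathcal N(0,\sigma^2s^2I)$ be independent. For $z=\pm1$, put $H_z=(p_++e_z,\;p_-+e_{-z})$. Then $H_+$ and $H_-$ have the same law, and every square-integrable $\Psi$ satisfies
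\[
\E\Big(\frac{\Psi(H_+)-\Psi(H_-)}2\Big)^2\le\kappa\,\E\Psi(H_+)^2 .
\]
\end{lemma}

\begin{proof}
The sum of the two components of $H_z$ does not depend on $z$. Their difference is $(p_+-p_-)+z(e_+-e_-)$. The two differences are jointly independent of the sum, and they have correlation $\rho=(\sigma^2-1)/(\sigma^2+1)$ in each coordinate. Expand $\Psi=\sum_j\Psi_j$ by Hermite degree in the difference~\cite[Chapter~11]{OD14}. Then
\[
\E[\Psi(H_+)\Psi(H_-)]=\sum_{j\ge0}\rho^j\|\Psi_j\|^2\ge\min(\rho,0)\,\|\Psi\|^2 .
\]
The lemma follows, since $(1-\min(\rho,0))/2=\kappa$.
\end{proof}

Use Lemma~\ref{lem:ladder} and, by Jensen's inequality, fix the skeleton. Fix also all the weights except the embeddings of the target tokens and of the target positions. The two edges that leave $w(k-1,\pm1)$ have fixed target positions. These hold the tokens $w(k,\pm1)'$, in an order determined by $z_k$, and those tokens occur nowhere else. Let $H^k$ be the pair of embedded vectors at these two positions. The pairs $H^1,\dots,H^n$ are built from disjoint sets of embeddings, and each has the form in Lemma~\ref{lem:swap}.

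Operator norms multiply under tensor products. So for every function $\Psi$ of $H=(H^1,\dots,H^n)$, every $k$, and each fixed value of $z_k$,
\begin{equation}\label{eq:tensor}
\E_{e,p}\Big(\E_{(z_l)_{l\ne k}}\Big[\Psi(H)\prod_{l\ne k}z_l\Big]\Big)^2\le\kappa^{n-1}\,\E\Psi(H)^2 .
\end{equation}
The output $\NN$ is a function of $H$. Applying~\eqref{eq:tensor} to $\out(\NN)$ and using Jensen's inequality in $z_k$ gives the second hypothesis of Lemma~\ref{lem:junk}.

The derivatives of $\NN$ with respect to $\vartheta'$, to the $p_i$, and to the embeddings of non-target tokens are also functions of $H$ alone. The derivative with respect to the embedding of $w(k,c)'$ is $\nabla_{h_j}F$, where the position $j$ is determined by $z_k$. Changing $z_k$ only exchanges two such blocks of the gradient, so $\|\nabla\NN\|$ is a function of $H$ alone.

By~\eqref{eq:odd}, each coordinate $\Phi_q$ thus becomes a function of $H$ once one suitable bit $z_k$ is fixed. Jensen's inequality and~\eqref{eq:tensor} give $\E_{e,p}(\E_z[Y\Phi_q])^2\le\kappa^{n-1}\E\Phi_q^2$. Summing over $q$, we obtain $\GAL\le\kappa^{n-1}R^2$.\qed

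\end{document}
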